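# Off-policy Q(λ) is Minimax Optimal: The Exact Price of RL without Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a policy can be evaluated off-policy, with function approximation, when the behavior probabilities are unavailable. Suppose the target policy is within $\chi^2$-divergence $\kappa$ of the behavior policy at every state. We compute exactly the smallest factor by which an estimator must, in the worst case, multiply the squared approximation error of its function class. We do so both for expected returns and for return distributions. Whenever this factor is finite, off-policy Q($\lambda$) attains it. For expected returns and $\kappa\le(1-\gamma)/\gamma$, the factor is $1+\gamma^2\kappa/(1-\gamma)^2$, attained at $\lambda=1-\gamma\kappa/(1-\gamma)$. For larger $\kappa$, trajectories give no advantage over single transitions. Once $\gamma^2(1+\kappa)\ge1$ no finite factor is possible, and we find the exact order of the error instead. With importance sampling, the factor is always $1$.

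## 1. Introduction

Predicting the return $\sum_{t\ge0}\gamma^tR_t$ of one policy from the experience of another is a basic task in reinforcement learning (RL), whether one predicts its mean or its distribution (Bellemare et al., 2017). In large problems the prediction comes from a restricted function class, and bootstrapping amplifies the error of that class. Multi-step learning is the standard way to reduce this amplification (Tsitsiklis and Van Roy, 1997).

Off-policy, multi-step learning usually relies on importance sampling (Precup et al., 2000; Munos et al., 2016; Tang et al., 2022). This requires the action probabilities of the behavior policy, which are often not recorded. Off-policy Q($\lambda$) (Harutyunyan et al., 2016) and its distributional version (Tang et al., 2024) do without them. The guarantees in those two papers are sufficient conditions for tabular convergence. They leave open how much is necessarily lost by giving up importance sampling, and whether another algorithm would lose less.

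We answer both questions. Our comparison includes every estimator, among them those that fit a model or try to learn the behavior policy from the data. The main findings are as follows.

**Exact optimality.** With an explicit $\lambda$, off-policy Q($\lambda$) amplifies approximation error by the smallest factor that any estimator can guarantee without the behavior probabilities. The upper and lower bounds agree exactly, for every discount factor and every level of off-policyness, in both the value-based and the distributional case (Section 3).

**When multi-step learning helps.** We also compute the optimal factors with single transitions and with known behavior probabilities. Close to on-policy, trajectories save a factor as large as the effective horizon. Past a first threshold they save nothing. Past a second threshold, a finite factor requires both trajectories and behavior probabilities.

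**General representations.** The optimum is attained by an incremental algorithm for an arbitrary finite function class, without realizability or Bellman completeness (Section 4). We also treat unknown $\kappa$, the regime past the second threshold, and control within a trust region (Section 5).

## 2. Background

Let $(\mathcal X,\mathcal A,P_R,P,\gamma)$ be a finite Markov decision process (MDP) with $\gamma\in(0,1)$ and finitely many reward values, all in $[-1,1]$. Write $H=1/(1-\gamma)$. Fix $\kappa>0$. The target policy $\pi$ and the behavior policy $\mu$ satisfy

$$
\chi^2\big(\pi(\cdot|x)\,\|\,\mu(\cdot|x)\big)=\sum_a\frac{\pi(a|x)^2}{\mu(a|x)}-1\le\kappa\qquad\text{for all }x, \tag{1}
$$

with $0/0=0$. Let $d$ be a stationary distribution of the state-action chain under $\mu$. We write $f(x,\pi)=\sum_a\pi(a|x)f(x,a)$ and $P^\pi f(x,a)=\sum_{x'}P(x'|x,a)f(x',\pi)$.

### 2.1 Value-based and distributional predictions

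We treat two cases together.

- In the **value-based** case, a prediction is a number in $[-H,H]$ and $|\cdot|$ is the absolute value. The object to learn is $f^\pi=Q^\pi$. We set $\vartheta=\gamma$.
- In the **distributional** case, a prediction is a probability distribution on $[-H,H]$. A difference of predictions is identified with the difference of their CDFs, and $|\cdot|$ is its $L^2(\mathbb R)$ norm, the Cramér distance. The object to learn is the return distribution $f^\pi=\eta^\pi$. We set $\vartheta=\sqrt\gamma$.

In both cases $|\cdot|$ comes from an inner product $\langle\cdot,\cdot\rangle$. Let $D$ be the diameter of the set of predictions, which is $2H$ or $\sqrt{2H}$. For functions on $\mathcal X\times\mathcal A$, put $\langle u,v\rangle_d=\mathbb E_d\langle u(X,A),v(X,A)\rangle$ and $\|u\|^2=\langle u,u\rangle_d$.

Let $\mathrm b_r$ be the map $z\mapsto r+\gamma z$, acting on distributions by pushforward. Along a trajectory, let $B_t$ be the linear part of $\mathrm b_{R_0}\circ\cdots\circ\mathrm b_{R_{t-1}}$, with $B_0$ the identity. A change of variables gives

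$$|B_th|=\vartheta^t|h|. \tag{2}$$

### 2.2 Off-policy Q(λ)

Define the temporal difference (TD) error $\Delta_t(f)=\mathrm b_{R_t}f(X_{t+1},\pi)-f(X_t,A_t)$. For $\lambda\in[0,1]$, the operators of Harutyunyan et al. (2016) and Tang et al. (2024) both take the form

$$
\mathcal A_\lambda f(x,a)=f(x,a)+\mathbb E_\mu\Big[\sum_{t\ge0}\lambda^tB_t\Delta_t(f)\,\Big|\,X_0=x,A_0=a\Big]. \tag{3}
$$

The sum can be computed without knowing $\mu$. The operator is affine, and $\mathcal A_0$ is the one-step Bellman operator. Each $\Delta_t(f^\pi)$ has conditional mean zero, so $\mathcal A_\lambda f^\pi=f^\pi$. In the distributional case $\mathcal A_\lambda f$ may be a signed measure. We therefore let $\mathcal A_\lambda$ act on the whole affine Hilbert space containing the predictions.

### 2.3 Approximation factors

A *problem* consists of an MDP, policies $\pi,\mu$ satisfying (1), a stationary distribution $d$, and a finite class $\mathcal F$ of prediction-valued functions on $\mathcal X\times\mathcal A$. Its approximation error is $\varepsilon_{\mathcal F}=\min_{g\in\mathcal F}\|g-f^\pi\|$.

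We consider two kinds of data. *Trajectory data* are $n$ independent trajectories of $n$ transitions each, generated by $\mu$ from $(X_0,A_0)\sim d$. *Transition data* keep only $(X_0,A_0,R_0,X_1)$ from each trajectory.

An *estimator* is any possibly randomized rule that maps $(\mathcal X,\mathcal A,\gamma,\kappa,\pi,\mathcal F)$ and the data to a function $\hat f$. The output need not belong to $\mathcal F$. We say explicitly when the estimator is also given $\mu$.

**Definition 1.** An estimator has *approximation factor* $C$ if, on every problem,

$$\mathbb E\|\hat f-f^\pi\|^2\le C\,\varepsilon_{\mathcal F}^2+\mathrm{rem}(n,|\mathcal F|),$$

where $\mathrm{rem}(n,M)\to0$ as $n\to\infty$ for each $M$. The function $\mathrm{rem}$ may depend on $\gamma$ and $\kappa$, but not on the problem. The *optimal factor* is the infimum of such $C$ over all estimators.

In particular, the remainder may not depend on the number of states. Without this requirement one could ignore $\mathcal F$ and estimate the whole MDP by counting.

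## 3. Minimax optimality of off-policy Q(λ)

Define

$$
\beta_\lambda=\frac{\vartheta\sqrt{(1-\lambda)^2+\kappa}}{1-\lambda\vartheta},\qquad
\lambda^*=\max\Big\{0,\;1-\frac{\vartheta\kappa}{1-\vartheta}\Big\}.
$$

Let $C_\lambda=1/(1-\beta_\lambda^2)$ if $\beta_\lambda<1$, and $C_\lambda=\infty$ otherwise.

**Theorem 1. (Optimal approximation factors)** The following hold for all $\gamma\in(0,1)$ and $\kappa>0$, with $\vartheta=\gamma$ in the value-based case and $\vartheta=\sqrt\gamma$ in the distributional case.

(a) With trajectory data and without $\mu$, the optimal factor is

$$
C_{\lambda^*}=\begin{cases}
1+\dfrac{\vartheta^2\kappa}{(1-\vartheta)^2}, & 1+\kappa\le\vartheta^{-1},\\[3mm]
\dfrac1{1-\vartheta^2(1+\kappa)}, & \vartheta^{-1}\le1+\kappa<\vartheta^{-2},\\[3mm]
\infty, & 1+\kappa\ge\vartheta^{-2}.
\end{cases}
$$

(b) With transition data, the optimal factor is $C_0$, whether or not $\mu$ is given.

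(c) With trajectory data and $\mu$, the optimal factor is $1$.

When finite, the factors in (a) and (b) are attained by off-policy Q($\lambda$) (Algorithm 1), with $\lambda=\lambda^*$ and $\lambda=0$ respectively. All lower bounds hold with $|\mathcal F|\le2$ and $|\mathcal A|\le4$.

*Table 1. Optimal factors. The example is value-based, with $\gamma=0.99$ and $\kappa=10^{-3}$, so that $\lambda^*=0.901$.*

| Data | Given $\mu$ | Optimal factor | Attained by | Example |
|---|---|---|---|---|
| Transitions | Yes or no | $C_0$ | One-step TD | 52.9 |
| Trajectories | No | $C_{\lambda^*}$ | Off-policy Q($\lambda^*$) | 10.8 |
| Trajectories | Yes | $1$ | Importance sampling | 1 |

Comparing (a) with (b), multi-step learning without importance sampling improves the factor exactly when $\vartheta(1+\kappa)<1$. The gain can be large. For expected returns and $\kappa=(1-\gamma)^2$, the factor in (a) is below $2$, while the factor in (b) exceeds $H/2$.

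Comparing (a) with (c), the absence of behavior probabilities has a cost for every $\kappa>0$. Both thresholds are smaller for distributions than for means, by a factor of about two when $\gamma$ is close to $1$.

### 3.1 Contraction property

The upper bound rests on the following estimate.

**Lemma 1. (Contraction)** For all $f,g$ and $\lambda\in[0,1]$, we have $\|\mathcal A_\lambda f-\mathcal A_\lambda g\|\le\beta_\lambda\|f-g\|$. The coefficient $\beta_\lambda$ is minimized at $\lambda^*$, and $C_{\lambda^*}$ has the form displayed in Theorem 1.

The contraction bounds of Harutyunyan et al. (2016) and Tang et al. (2024) use a supremum over state-action pairs. Least-squares projections can expand that norm, so those bounds do not extend to general function classes. They cannot expand the norm in Lemma 1.

The proof uses only that each $(X_t,A_t)$ has law $d$ and that the conditional law of $A_t$ given the past satisfies (1). The upper bounds for Q($\lambda$) therefore also cover data pooled from several such behavior policies, each run in stationarity.

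### 3.2 Why no estimator does better

In a large state space, each state can carry a bit that influences both the behavior policy and the reward. The bit cannot be learned if no state is seen twice. An approximation error of size $\varepsilon$ can then conceal a bias of $\sqrt\kappa\,\varepsilon$ at every future step. These biases add up to $\vartheta\sqrt\kappa\,\varepsilon/(1-\vartheta)$, which gives the first line of Theorem 1(a).

For the second line, only part of the divergence $\kappa$ is hidden. The rest makes $\mu$ leave a chain that $\pi$ follows to its end. The best division has $\mu$ continue with probability $(\vartheta(1+\kappa))^{-2}$, which is at most $1$ exactly when $\lambda^*=0$.

For distributions, we make rewards rare, which linearizes the Bellman equation. We then perturb them in a direction on which discounting acts almost as multiplication by $\sqrt\gamma$. Appendix B gives the constructions.

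## 4. Learning with general representations

Contraction gives a progress bound against any comparator $g$.

**Lemma 2. (Progress)** For all $f,g$,

$$2\langle g-f,\mathcal A_\lambda f-f\rangle_d\ge(1-\beta_\lambda^2)\|f-f^\pi\|^2-\|g-f^\pi\|^2.$$

### 4.1 Fixed point of the projected operator

**Corollary 1. (Approximation error)** Suppose $d$ has full support and $\beta_\lambda<1$. Let $\Pi$ be the projection in $\|\cdot\|$ onto a nonempty closed convex class $\mathcal C$. Then $\Pi\mathcal A_\lambda$ is a $\beta_\lambda$-contraction, and its fixed point $f_\lambda$ satisfies

$$\|f_\lambda-f^\pi\|^2\le C_\lambda\min_{g\in\mathcal C}\|g-f^\pi\|^2 .$$

This covers linear value functions, the signed categorical representation of Tang et al. (2024), and linear-categorical representations (Peng et al., 2025). It also covers convex classes of proper distributions. In this regime, signed measures arise in the targets but need not be represented in the iterates.

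### 4.2 A sample-based algorithm

For a finite class, we move the weights of a mixture in the direction of the sampled Q($\lambda$) update.

> **Algorithm 1. Off-policy Q($\lambda$) over a class $\mathcal F$**
>
> Let $w_1$ be uniform on $\mathcal F$, and let $\alpha=(1-\lambda\vartheta)D^{-2}\sqrt{2\ln|\mathcal F|/n}$. For $k=1,\dots,n$:
>
> 1. Set $f_k=\sum_gw_k(g)\,g$.
> 2. On the $k$-th trajectory, compute $Z_k=\sum_{t<n}\lambda^tB_t\Delta_t(f_k)$.
> 3. Set $w_{k+1}(g)\propto w_k(g)\exp\big(\alpha\langle g(X_0,A_0)-f_k(X_0,A_0),Z_k\rangle\big)$.
>
> Output $\hat f=\frac1n\sum_kf_k$.

**Proposition 1. (Finite-sample bound)** If $\beta_\lambda<1$, then Algorithm 1 satisfies

$$
\mathbb E\|\hat f-f^\pi\|^2\le C_\lambda\left[\varepsilon_{\mathcal F}^2+\frac{2D^2}{1-\lambda\vartheta}\Big(\sqrt{\frac{2\ln|\mathcal F|}n}+(\lambda\vartheta)^n\Big)\right].
$$

## 5. Extensions

### 5.1 Adapting λ to unknown off-policyness

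The choice $\lambda^*$ depends on $\kappa$. If $\kappa$ is unknown, one can instead take the largest $\lambda$ that passes an empirical stability test.

**Proposition 2. (Adaptation)** There is a single estimator from trajectory data, given neither $\mu$ nor $\kappa$, whose approximation factor is at most $\frac{16}3C_{\lambda^*}$ for every $\kappa$.

### 5.2 Beyond the second threshold

An infinite factor means that the attainable error is no longer proportional to the approximation error. Fix $M\ge2$ and define

$$\mathfrak R(\varepsilon)=\limsup_{n\to\infty}\;\inf_{\hat f}\;\sup\;\mathbb E\|\hat f-f^\pi\|^2.$$

The infimum is over estimators from trajectory data without $\mu$. The supremum is over problems with $|\mathcal F|\le M$ and $\varepsilon_{\mathcal F}\le\varepsilon$.

**Theorem 2. (Error beyond the threshold)** As $\varepsilon\to0$, up to constants depending only on $\gamma$ and $\kappa$,

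$$
\mathfrak R(\varepsilon)\asymp\begin{cases}\varepsilon^2\ln(1/\varepsilon),&\vartheta^2(1+\kappa)=1,\\ \varepsilon^{2q},&\vartheta^2(1+\kappa)>1,\end{cases}
\qquad\text{where } q=\frac{\ln(1/\vartheta^2)}{\ln(1+\kappa)}.
$$

### 5.3 Optimal control in a trust region

Tang et al. (2024) propose keeping the target policy near the behavior policy during control. For expected returns, this idea retains the guarantees above. Let $\mathcal P(x)$ be a given nonempty compact convex set of action distributions, each satisfying (1) at $x$. Let $Q^{\mathcal P}$ be the optimal Q-function among policies with $\pi(\cdot|x)\in\mathcal P(x)$.

**Corollary 2. (Control)** In the value-based TD error, replace $f(x,\pi)$ by $\max_{p\in\mathcal P(x)}\sum_ap(a)f(x,a)$. Then Lemmas 1 and 2, Corollary 1 and Proposition 1 hold with $Q^{\mathcal P}$ in place of $f^\pi$.

The factor remains optimal over such problems, because each $\mathcal P(x)$ may be a singleton.

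## 6. Related work

**Multi-step off-policy learning.** The operator (3) is due to Harutyunyan et al. (2016) and Tang et al. (2024). Their tabular conditions use the $\ell_1$ distance between policies, and neither they nor Lemma 1 contain the other. Rowland et al. (2020) prove a trade-off between variance, fixed-point bias and contraction rate. Touati et al. (2018) show that Retrace and Tree Backup can be unstable with linear features. Kozuno et al. (2021), Daley (2026) and Han et al. (2026) study further ways to keep or cut traces. To our knowledge, no earlier work determines the optimal factor without behavior probabilities or shows that Q($\lambda$) attains it.

**Approximation factors.** At $\kappa=0$, the value-based Lemma 1 is the on-policy contraction of Tsitsiklis and Van Roy (1997). Converting a contraction rate $\beta$ into a factor $1/(1-\beta^2)$ is standard (see Yu and Bertsekas, 2010; Rowland et al., 2018). Melo et al. (2008) give a covariance condition for one-step off-policy convergence in the spirit of $\beta_0<1$. Regret analyses of TD learning go back to Schapire and Warmuth (1996).

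The closest lower bounds are those of Mou et al. (2023) and Amortila et al. (2023). They give instance-dependent factors, optimal up to constants, for linear value estimation from independent transitions. Theorem 1(b) is a worst-case counterpart with the exact constant. Theorem 1(a) must also hold against estimators that see whole trajectories, for which the on-policy factor is $1$.

**Hidden structure in large state spaces.** That known propensities can be indispensable in high dimensions was shown by Robins and Ritov (1997). Hiding labels among many states is a standard device in offline RL lower bounds (Foster et al., 2022; Jia et al., 2024). Our hidden bit acts like an unobserved confounder (Kallus and Zhou, 2020), and its one-step bias has the product form of Chernozhukov et al. (2022). The upper bound in Theorem 2 partitions states by the values of the candidate functions, an idea of Xie and Jiang (2021).

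## 7. Conclusion

Giving up importance sampling has an exact worst-case price in approximation error, and off-policy Q($\lambda$) with a suitable $\lambda$ pays no more than that price. The same two thresholds, in terms of $\vartheta$, govern means and distributions.

The optimality concerns the approximation factor, for stationary data under a uniform $\chi^2$ bound. We have not optimized the statistical remainder, and we do not know whether the constant $16/3$ in Proposition 2 can be reduced to $1$.

---

# APPENDICES

## A. Proof of the upper bounds

**Proof of Lemma 1.** Let $u=f-g$, and let $\mathbb E_{x,a}$ denote expectation under $\mu$ given $(X_0,A_0)=(x,a)$. Collecting the terms of (3) that involve $X_t$ gives

$$
(\mathcal A_\lambda f-\mathcal A_\lambda g)(x,a)=\sum_{t\ge1}\lambda^{t-1}\,\mathbb E_{x,a}\big[B_t\big(u(X_t,\pi)-\lambda u(X_t,A_t)\big)\big].
$$

The map $B_t$ is determined before $A_t$ is drawn. We may therefore replace its argument by $v(X_t)$, where $v(x)=\sum_a(\pi(a|x)-\lambda\mu(a|x))u(x,a)$. By Cauchy–Schwarz and (1),

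$$
|v(x)|^2\le\sum_a\frac{(\pi(a|x)-\lambda\mu(a|x))^2}{\mu(a|x)}\sum_a\mu(a|x)|u(x,a)|^2\le\big((1-\lambda)^2+\kappa\big)\sum_a\mu(a|x)|u(x,a)|^2 .
$$

By Jensen's inequality, (2) and stationarity, the $t$-th term has norm at most $\lambda^{t-1}\vartheta^t\sqrt{(1-\lambda)^2+\kappa}\,\|u\|$. Summing over $t$ proves the first claim.

For the second, put

$$\sigma=\frac{\vartheta(1-\lambda)}{1-\vartheta},\qquad K=\frac{\vartheta^2\kappa}{(1-\vartheta)^2},\qquad\text{so that}\quad\beta_\lambda^2=\frac{\sigma^2+K}{(1+\sigma)^2}. \tag{4}$$

The derivative in $\sigma$ has the sign of $\sigma-K$. The minimum is thus at $\sigma=\min\{K,\vartheta/(1-\vartheta)\}$, which corresponds to $\lambda^*$. Its value is $K/(1+K)$ if $\vartheta(1+\kappa)\le1$, and $\vartheta^2(1+\kappa)$ otherwise. In all cases $C_{\lambda^*}\ge1+K$. ∎

**Proof of Lemma 2.** Let $u=f-f^\pi$, $v=\mathcal A_\lambda f-f^\pi$ and $\xi=g-f^\pi$. Expanding both sides shows

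$$2\langle\xi-u,v-u\rangle_d=\|u\|^2-\|v\|^2-\|\xi\|^2+\|\xi+v-u\|^2. \tag{5}$$

Drop the last term and use $\|v\|\le\beta_\lambda\|u\|$. ∎

**Proof of Corollary 1.** The projection is nonexpansive, which gives contraction. The fixed point satisfies $\langle g-f_\lambda,\mathcal A_\lambda f_\lambda-f_\lambda\rangle_d\le0$ for all $g\in\mathcal C$. Apply Lemma 2. ∎

**Proof of Proposition 1.** We use the regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For $M$ experts, any gains in $[-G,G]$, and step size $G^{-1}\sqrt{2\ln M/n}$, each expert's total gain exceeds the learner's by at most $G\sqrt{2n\ln M}$.

Consider any updates with $|Z_k|\le z$. Suppose the mean of $Z_k$, given the earlier trajectories and $(X_0,A_0)$, is within $b$ of $(\mathcal Of_k-f_k)(X_0,A_0)$ for some operator $\mathcal O$. The gains in step 3 are bounded by $Dz$, and their $w_k$-average is zero. Taking expectations in the regret bound gives, for every $g\in\mathcal F$,

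$$
\frac1n\sum_{k=1}^n\mathbb E\langle g-f_k,\mathcal Of_k-f_k\rangle_d\le Dz\sqrt{\frac{2\ln|\mathcal F|}n}+Db. \tag{6}
$$

Each $\mathrm b_r$ maps predictions to predictions, so $|\Delta_t(f_k)|\le D$. Hence (6) applies with $\mathcal O=\mathcal A_\lambda$, $z=D/(1-\lambda\vartheta)$ and $b=z(\lambda\vartheta)^n$. Lemma 2 and convexity of $\|\cdot\|^2$ complete the proof. ∎

**Upper bounds in Theorem 1.** Parts (a) and (b) follow from Proposition 1, since for $\lambda=0$ the algorithm reads only the first transition of each trajectory.

For (c), fix $\ell\le n$ and let $W=\prod_{t=1}^{\ell-1}\pi(A_t|X_t)/\mu(A_t|X_t)$. Let $G$ be the truncated return $\sum_{t<\ell}\gamma^tR_t$, or the point mass at it in the distributional case. Use the update

$$Z_k=\min\{W,n^{1/4}\}\,\big(G-f_k(X_0,A_0)\big),$$

with the corresponding step size. We have $\mathbb E_{x,a}W=1$, and $\mathbb E_{x,a}[WG]$ is within $D\vartheta^\ell$ of $f^\pi(x,a)$. By (1),

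$$\mathbb E_{x,a}(W-n^{1/4})_+\le n^{-1/4}\,\mathbb E_{x,a}W^2\le n^{-1/4}(1+\kappa)^\ell .$$

So (6) holds with $\mathcal Of\equiv f^\pi$, $z=Dn^{1/4}$ and $b=D(\vartheta^\ell+n^{-1/4}(1+\kappa)^\ell)$. Its right side tends to zero when $\ell\sim\ln\ln n$. Identity (5) with $v=0$ now gives factor $1$. ∎

## B. Proof of the lower bounds

### B.1 Hiding one bit per state

A *hidden pair* consists of two MDPs with the same actions, each with a behavior policy and a stationary distribution. The *null* has a finite state set $\mathcal Y$. The *alternative* has states $(y,s)\in\mathcal Y\times\{\pm1\}$. We require the following.

- They share a target policy $\pi(\cdot|y)$, and both satisfy (1).
- Data from the alternative, with the bits $s$ erased, have the same law as data from the null.
- If the estimator is given $\mu$, the two behavior policies are the same function of $y$.

Let $g_0$ be the true prediction function of the null. Let $g_1$ be any prediction function on $\mathcal Y\times\mathcal A$, and take $\mathcal F=\{g_0,g_1\}$. The symbols $f^\pi$, $d$ and $\|\cdot\|$ refer to the alternative.

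We *lift* both MDPs to the state set $\mathcal Y\times\{1,\dots,2N\}$. In the null, the index is drawn uniformly at every step. In the alternative, for each $y$ we label $N$ indices with $+1$ and the other $N$ with $-1$. A lifted state behaves according to its label. A move to $(y,s)$ lands on a uniform index with label $s$, and the initial index is drawn in the same way.

Each lift is a fully observed MDP. Lifting preserves (1), the true predictions, and the norms of lifted functions.

**Lemma 3. (Indistinguishability)** Fix $n$. Suppose an estimator has mean squared error at most $E_0$ on every lift of the null, and at most $E_1$ on every lift of the alternative. Then

$$\|f^\pi-g_0\|\le\sqrt{2E_0}+\sqrt{E_1}.$$

Consequently, any approximation factor $C$ satisfies $\|f^\pi-g_0\|^2\le C\|f^\pi-g_1\|^2$.

*Proof.* The data contain at most $T=n(n+1)$ states. Take $N>2T^2$ and choose the labels uniformly at random. Generate the unlifted data first and the indices afterwards.

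In either model, drawing the indices without replacement changes the law by at most $T^2/N$ in total variation. After this change, and after averaging over the labels, the indices attached to each $y$ form a uniform tuple of distinct elements, whatever the hidden bits were. The two data sets can therefore be coupled to agree with probability at least $1-2T^2/N$. All other inputs are identical, so with shared randomness the outputs agree on this event.

The stationary distribution of the null is the marginal of $d$. For every labeling, the lifted stationary distribution of the alternative is therefore at most twice that of the null. Writing $\|\cdot\|_0$ for the norm in the lifted null, on the agreement event we have

$$\|f^\pi-g_0\|\le\sqrt2\,\|\hat f-g_0\|_0+\|\hat f-f^\pi\|.$$

Minkowski's inequality gives $\|f^\pi-g_0\|\sqrt{1-2T^2/N}\le\sqrt{2E_0}+\sqrt{E_1}$. Let $N\to\infty$.

For the last claim, take $E_0=\mathrm{rem}(n,|\mathcal F|)$ and $E_1=C\|f^\pi-g_1\|^2+E_0$, and let $n\to\infty$. ∎

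### B.2 Reduction to scalar templates

A *template* specifies a null and an alternative except for their rewards. It also specifies real functions $r(y,s,a)$ and $e(y,a)$, with $\|r\|>0$ and the following properties.

- **(T1)** In the alternative, $e=\vartheta P^\pi(e+r)$. Equivalently, $Q=e+r$ solves $Q=r+\vartheta P^\pi Q$.
- **(T2)** Let $\nu$ be a reward law and $\zeta$ a signed measure of mass zero such that all $\nu+r(y,s,a)\zeta$ are reward laws. Giving these laws to the alternative, and $\nu$ to the null, produces a hidden pair.

**Lemma 4. (Template bound)** In both the value-based and the distributional case, every approximation factor satisfies $C\ge\|e+r\|^2/\|r\|^2$.

*Proof.* Rescale $r$ and $e$ by a common constant so that both take values in $[-1,1]$.

*Value-based case.* Use rewards in $\{\pm1\}$, with mean $r$ in the alternative and mean $0$ in the null. Then $g_0=0$ and $f^\pi=Q$. Apply Lemma 3 with $g_1=e$.

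*Distributional case.* Let $S$ be the pushforward by $z\mapsto\gamma z$. For an integer $J$, let $\zeta$ be the finitely supported signed measure of mass zero whose CDF is

$$c\sum_{j=0}^{J-1}\gamma^{-j/2}\,\mathbf 1_{[\gamma^{j+1},\gamma^j)} .$$

Choose $c>0$ so that $\zeta^++\zeta^-$ has mass one. The summands are orthogonal and have equal norms. The map $S$ sends the $j$-th summand to $\sqrt\gamma$ times the $(j+1)$-th. Hence

$$|S\zeta-\vartheta\zeta|\le\sqrt{2/J}\,|\zeta|. \tag{7}$$

For $\tau\in(0,1)$ and $u\in[-1,1]$, define the reward law

$$\nu_u=(1-\tau)\delta_0+\tau(\zeta^++\zeta^-)+u\tau\zeta .$$

Use $\nu_r$ in the alternative and $\nu_0$ in the null. The null return has the same law $g_0$ at every state-action pair, and $g_0=\nu_0*Sg_0$, where $*$ is convolution. Let $g_1=\nu_e*Sg_0$. This is a valid prediction function, and

$$(g_1-g_0)/\tau=e\,(\zeta*Sg_0).$$

Subtracting the two Bellman equations shows that $U_\tau=(f^\pi-g_0)/\tau$ satisfies

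$$U_\tau=\nu_r*SP^\pi U_\tau+r\,(\zeta*Sg_0).$$

Work in the norm $\max_{x,a}|U(x,a)|$, and let $\tau\to0$ with $J$ fixed. Convolution with a probability measure is nonexpansive. So the map $U\mapsto\nu_r*SP^\pi U$ has norm at most $\vartheta$, and is within $2\tau$ of $SP^\pi$ in operator norm.

The null return has mean absolute value at most $\tau H$. By continuity of translation in $L^2$, it follows that $\zeta*Sg_0\to\zeta$. Therefore

$$U_\tau\to U_0:=(I-SP^\pi)^{-1}(r\zeta),\qquad (g_1-g_0)/\tau\to e\zeta .$$

Lemma 3 now gives $\|U_0\|^2\le C\|U_0-e\zeta\|^2$.

By (T1), $(I-SP^\pi)(Q\zeta)=r\zeta+(P^\pi Q)(\vartheta\zeta-S\zeta)$. Together with (7), this yields

$$\max|U_0-Q\zeta|\le\frac{\max|Q|}{1-\vartheta}\sqrt{2/J}\,|\zeta|.$$

Divide the inequality from Lemma 3 by $|\zeta|^2$ and let $J\to\infty$. We obtain $\|Q\|^2\le C\|Q-e\|^2$. ∎

The set of problems grows with $\kappa$, and the values claimed in Theorem 1(a) and (b) diverge as $\vartheta^2(1+\kappa)\uparrow1$. It therefore suffices to prove those two lower bounds when $\vartheta^2(1+\kappa)<1$.

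### B.3 Trajectory data without μ: Theorem 1(a)

Actions are pairs $(c,\iota)\in\{\mathrm{go},\mathrm{stop}\}\times\{\pm1\}$. The next visible state is a function $\mathrm{next}(y,c)$, and the hidden bit is redrawn uniformly at every step.

The target policy chooses go and a uniform $\iota$. In the alternative, the behavior policy at $(y,s)$ chooses go with probability $p_y$. Independently, it chooses $\iota$ with probability $(1+\delta_ys\iota)/2$, where $\delta_y\in[0,1)$. In the null, it uses the same $p_y$ and a uniform $\iota$.

Put $\rho=1/(1+\delta_ys\iota)$ and $h_y=\delta_y^2/(1-\delta_y^2)$, which can be any nonnegative number. At each state of the alternative,

$$
\mathbb E_\mu[\rho-1]=0,\qquad\mathbb E_\mu[(\rho-1)^2]=\mathbb E_\pi[\rho-1]=h_y,\qquad1+\chi^2(\pi\|\mu)=\frac{1+h_y}{p_y}.
$$

The divergence in the null is no larger. For coefficients $w_y$, let $r=w_y(\rho-1)$ after go and $r=0$ after stop.

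To check (T2), note that the sequence $(y_t,c_t)$ has the same law in both models. Given this sequence, the triples $(s_t,\iota_t,R_t)$ are independent over time. Since $(1+\delta_ys\iota)(\rho-1)=-\delta_ys\iota$, we have

$$\sum_{s=\pm1}\frac12\cdot\frac{1+\delta_ys\iota}2\,(\nu+r\zeta)=\frac\nu2 . \tag{8}$$

Once $s_t$ is erased, $\iota_t$ is uniform and $R_t$ is an independent draw from $\nu$, as in the null. The same argument applies if $\nu$ depends on $y$.

For (T1), let $V$ solve

$$V(y)=w_yh_y+\vartheta V(\mathrm{next}(y,\mathrm{go})), \tag{9}$$

and set $e(y,c)=\vartheta V(\mathrm{next}(y,c))$. The $\pi$-average of $e+r$ at $(y,s)$ is then $V(y)$, so (T1) holds. Also $\langle e,r\rangle_d=0$. Lemma 4 thus gives

$$C\ge1+\|e\|^2/\|r\|^2.$$

**First regime.** Take one visible state, with $p=1$, $h=\kappa$ and $w=1$. Then $e=\vartheta\kappa/(1-\vartheta)$ and $\|r\|^2=\kappa$. Hence $C\ge1+\vartheta^2\kappa/(1-\vartheta)^2$.

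**Second regime.** Suppose $\vartheta^{-1}<1+\kappa<\vartheta^{-2}$, and set

$$1+h=\frac1{\vartheta^2(1+\kappa)},\qquad z=\vartheta(1+h),\qquad p=z^2.$$

Then $h>0$, $p<1$ and $(1+h)/p=1+\kappa$.

Let $\mathcal Y=\{0,\dots,L+1\}$. Go moves from $y$ to $y+1$, and from $L+1$ to $0$. Stop moves to $0$. Use $(p_y,h_y)=(p,h)$ for $1\le y\le L$, and $(p_y,h_y)=(1,\kappa)$ at $y=0$ and $y=L+1$. Condition (1) then holds everywhere. Set

$$w_0=-\frac{\vartheta}{z\kappa},\qquad w_y=\vartheta z^{-y-1}\quad(1\le y\le L),\qquad w_{L+1}=\frac{z^{-L-1}}\kappa .$$

The solution of (9) is $V(0)=0$ and $V(y)=z^{-y}$ for $y\ge1$.

Up to normalization, the stationary mass is $1$ at $y=0$ and $p^{y-1}$ at $y\ge1$. Each of the states $0,\dots,L$ contributes $\vartheta^2/z^2$ to $\|e\|^2$, and state $L+1$ contributes nothing. Each of the states $1,\dots,L$ contributes $h\vartheta^2/z^2$ to $\|r\|^2$. States $0$ and $L+1$ contribute $\vartheta^2/(z^2\kappa)$ and $1/(z^2\kappa)$ to $\|r\|^2$. Therefore

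$$
C\ge1+\frac{(L+1)\vartheta^2}{Lh\vartheta^2+(1+\vartheta^2)/\kappa}\;\xrightarrow[L\to\infty]{}\;1+\frac1h=\frac1{1-\vartheta^2(1+\kappa)}.\qquad∎
$$

### B.4 Transition data: Theorem 1(b)

Let $p=1/(1+\kappa)$ and $\omega=\vartheta^2/p<1$. The actions are go and stop. At every state of both models, $\pi$ chooses go and $\mu$ chooses go with probability $p$. Thus (1) holds, and $\mu$ may be revealed.

The visible states are a hub, an end state, and chain states $(j,\iota)$ with $1\le j\le L$ and $\iota=\pm1$. At a chain state, the hidden bit marks it as *active* or *inactive*. At the end state, the bit is a sign. At the hub, it is uniform and has no effect.

Go at $(j,\iota)$ leads to the active state $(j+1,\iota)$ if $j<L$, and to the end state with sign $\iota$ if $j=L$. Stop at a chain state leads to the hub, as does either action at the end state.

Let $m_j=(p/\omega)^j$. Either action at the hub leads to an inactive state of level $j$ with weight $(1-\omega)m_j$, or to an active state of level $1$ with weight $\omega m_1$. The sign $\iota$ is uniform.

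Give the hub a mass equal to the sum of these weights. Give level $j$ mass $m_j$, of which a fraction $\omega$ is active, and give the end state mass $pm_L$. Split all masses evenly between the signs. Since $pm_j=\omega m_{j+1}$, flow balance holds away from the hub, and hence also at the hub. This defines $d$ up to normalization. Visible transitions do not depend on the hidden bit, so they define the null.

Put $v_j=(\omega/\vartheta)^j$ and define the following functions.

- $Q=\iota v_j$ for go at the active state $(j,\iota)$, and $Q=\iota v_{L+1}$ at the end state with sign $\iota$. Elsewhere $Q=0$.
- $e=\omega\iota v_j$ for go at $(j,\iota)$. Elsewhere $e=0$.
- $r=Q-e$.

We have $\vartheta v_{j+1}=\omega v_j$, and the two signs cancel at the hub. So $\vartheta P^\pi Q=e$, which is (T1).

Moreover $\mathbb E_d[r\mid y,a]=0$, and given $(y,a)$ the next visible state is independent of the hidden bit and the reward. This gives (T2) for transition data.

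Since $m_jv_j^2=1$, each level contributes $\omega p$ to $\|Q\|^2$ and $\omega p(1-\omega)$ to $\|r\|^2$. The end state contributes $\omega$ to both. By Lemma 4,

$$C\ge\frac{Lp+1}{Lp(1-\omega)+1}\;\xrightarrow[L\to\infty]{}\;\frac1{1-\omega}=C_0.\qquad∎$$

### B.5 Trajectory data with μ: Theorem 1(c)

Take one visible state, one action, and a hidden bit redrawn uniformly at every step. With $r=s$ and $e=0$ this is a template, so $C\ge1$. This completes the proof of Theorem 1. ∎

## C. Proof of the extensions

### C.1 Proof of Proposition 2

Use $\sigma$ and $K$ from (4). Let $N_\lambda$ be the linear part of $\mathcal A_\lambda$, and let $W_\lambda=(1+\sigma)(I-N_\lambda)$. With $\mathcal E=\operatorname{conv}\mathcal F-\operatorname{conv}\mathcal F$, define

$$\Gamma(\lambda)=\min_{e\in\mathcal E}\Big\{\langle e,W_\lambda e\rangle_d-\tfrac12\|e\|^2\Big\}\le0 .$$

This definition does not involve $\kappa$. If $\lambda^*>0$, then $\sigma=K$ at $\lambda^*$. Lemma 1 then gives

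$$\langle e,W_{\lambda^*}e\rangle_d\ge\big(1+K-\sqrt{K^2+K}\big)\|e\|^2\ge\tfrac12\|e\|^2,$$

so $\Gamma(\lambda^*)=0$.

*The estimator.* We have

$$\langle e,(I-N_\lambda)e\rangle_d=\sum_{t\ge0}\lambda^t\,\mathbb E\big\langle e(X_0,A_0),\,B_te(X_t,A_t)-B_{t+1}e(X_{t+1},\pi)\big\rangle .$$

Define $\hat\Gamma$ by truncating this sum and replacing all expectations, including $\|e\|^2$, by averages over half of the trajectories.

The $t$-th integrand is a bilinear form bounded by $2D^2\vartheta^t$ on $\mathcal E\times\mathcal E$. Its largest sampling error is attained at one of at most $|\mathcal F|^4$ pairs of vertices. Hence $\mathbb E\sup_\lambda|\hat\Gamma-\Gamma|=O(n^{-1/2})$, with a constant depending only on $\gamma$ and $|\mathcal F|$.

Let $\hat\lambda$ be the largest $\lambda$ with $\hat\Gamma(\lambda)\ge-n^{-1/4}$, or $0$ if there is none. Run Algorithm 1 with $\hat\lambda$ on the remaining trajectories.

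*Analysis.* The loss is bounded by $D^2$, so we may discard the event $\sup|\hat\Gamma-\Gamma|>n^{-1/4}$, whose probability tends to zero. Condition on a first half outside this event. Then $\hat\lambda\ge\lambda^*$.

If $\hat\lambda=0$, then $\lambda^*=0$, and the claim is either vacuous or given by Proposition 1. Otherwise $\Gamma(\hat\lambda)\ge-2n^{-1/4}$, and $\sigma\le K$ at $\hat\lambda$. Write $W=W_{\hat\lambda}$.

Let $g\in\mathcal F$ attain $\varepsilon=\varepsilon_{\mathcal F}$, and let $e=f_k-g$ for a uniform round $k$. Put $v=\mathbb E\|e\|^2$ and $m=\mathbb E\langle e,We\rangle_d$. Inequality (6) did not use contraction, and gives

$$\mathbb E\langle e,W(e+g-f^\pi)\rangle_d\le o(1).$$

An operator and its adjoint have the same norm. By Lemma 1, $\|(1+\sigma)e-W^*e\|^2\le(\sigma^2+K)\|e\|^2$. Expanding this bounds $\|W^*e\|^2$. Using Cauchy–Schwarz and the bound on $\Gamma(\hat\lambda)$, we obtain

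$$m\le\varepsilon\sqrt{2(1+\sigma)m+(K-1-2\sigma)v}+o(1),\qquad v\le2m+o(1).$$

Suppose first that both $o(1)$ terms vanish and $v>0$. Then $t=v/m\in(0,2]$, and

$$v\le\varepsilon^2\big[(2t-t^2)+2\sigma t(1-t)+Kt^2\big]\le(1+4K)\varepsilon^2 .$$

For $t\le1$ the bracket is at most $1+K$, because $\sigma\le K$. For $t\ge1$ its middle term is nonpositive.

The variables $v,m,\sigma,\varepsilon$ are uniformly bounded. Passing to convergent subsequences therefore gives $v\le(1+4K)\varepsilon^2+o(1)$, uniformly over problems with a given $|\mathcal F|$. Finally,

$$\mathbb E\|\hat f-f^\pi\|^2\le(\varepsilon+\sqrt v)^2,\qquad\big(1+\sqrt{1+4K}\big)^2\le\tfrac{16}3(1+K)\le\tfrac{16}3C_{\lambda^*}.\qquad∎$$

### C.2 Proof of Theorem 2

Let $p=1/(1+\kappa)$, so that $\beta_0^2=\vartheta^2/p\ge1$. Let $L$ be the least integer with $D^2p^L\le\varepsilon^2$. Then $p^L\asymp\varepsilon^2$ and $p^L\beta_0^{2L}=\vartheta^{2L}\asymp\varepsilon^{2q}$. It suffices to prove

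$$\mathfrak R(\varepsilon)\asymp p^L\sum_{j=1}^L\beta_0^{2j}. \tag{10}$$

*Upper bound.* The set of predictions is compact, so it has a finite $\varepsilon$-net $\mathcal N$. Round every $g\in\mathcal F$ to this net, and partition $\mathcal X\times\mathcal A$ by the rounded values. There are at most $|\mathcal N|^M$ cells.

Let $\Pi$ average over each cell under $d$, returning a fixed prediction on cells of mass zero. Then $\|\Pi f^\pi-f^\pi\|\le2\varepsilon$. By Pythagoras and Lemma 1,

$$\|\Pi\mathcal A_0f-f^\pi\|^2\le\beta_0^2\|f-f^\pi\|^2+4\varepsilon^2 .$$

Iterate this inequality starting from $f^\pi$. The map $\Pi\mathcal A_0$ is also a $\vartheta$-contraction in the supremum norm. So for any prediction function $f_0$,

$$\|(\Pi\mathcal A_0)^Lf_0-f^\pi\|^2\le2D^2\vartheta^{2L}+8\varepsilon^2\sum_{j<L}\beta_0^{2j}.$$

Implement each of the $L$ steps by cellwise averages of one-step targets, using $n'=\lfloor n/L\rfloor$ fresh transitions and any fixed prediction on empty cells. A cell with $k$ samples has mean squared error at most $2D^2/(k+1)$. Each step thus has mean squared error at most $2D^2|\mathcal N|^M/(n'+1)$ in $\|\cdot\|$. Since $\Pi\mathcal A_0$ is $\beta_0$-Lipschitz and $L$ is fixed, the accumulated sampling error vanishes uniformly as $n\to\infty$.

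*Lower bound.* Use the family of Section B.3 with $\mathcal Y=\{1,\dots,L+1\}$. Go advances cyclically and stop leads to $1$. For $y\le L$, take $(p_y,h_y)=(p,0)$ and reward zero. At $y=L+1$, take $(p_y,h_y)=(1,\kappa)$ and a Bernoulli reward. Its mean is $\frac12$ in the null and $\frac12+w(\rho-1)$ in the alternative, for a small $w>0$ depending only on $\kappa$. By (8), this is a hidden pair.

For $y\le L$, the function $f^\pi$ does not depend on the hidden bit. Let $g_1$ equal $f^\pi$ there, and let it equal $g_0$ at $L+1$. State $L+1$ has stationary mass at most $p^L$, so $\|f^\pi-g_1\|\le\varepsilon$. All lifts therefore belong to the class defining $\mathfrak R(\varepsilon)$.

Start with go at $y\le L$ and follow $\pi$. With $j=L+1-y$, the return is $\gamma^j(R+T)$. Here $R$ is the first Bernoulli reward, and the discounted sum $T$ of the later ones lies in $[0,\frac12]$ once $L$ is large.

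Each Bernoulli reward has mean $\frac12$ in the null and $\frac12+w\kappa$ in the alternative. The expected returns therefore differ by at least $w\kappa\gamma^j$, and the CDFs differ by $w\kappa$ on $[\gamma^j/2,\gamma^j)$. In either case, $|f^\pi-g_0|^2\ge\frac12w^2\kappa^2\vartheta^{2j}$ at these state-action pairs.

Their stationary mass is at least $(1-p)p^y$. Summing over $y$ gives

$$\|f^\pi-g_0\|^2\ge\tfrac12w^2\kappa^2(1-p)\,p^{L+1}\sum_{j=1}^L\beta_0^{2j}.$$

By Lemma 3, for every $n$ the worst-case mean squared error is at least $\|f^\pi-g_0\|^2/(1+\sqrt2)^2$. This proves (10). ∎

### C.3 Proof of Corollary 2

The Bellman optimality equation over $\mathcal P$ makes $Q^{\mathcal P}$ a fixed point of the modified operator. Fix $f,g$ and a state $x$. The difference of the two maxima lies between the averages of $(f-g)(x,\cdot)$ under the two maximizers. By convexity, it equals $(f-g)(x,\pi')$ for some $\pi'(\cdot|x)\in\mathcal P(x)$.

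The policy $\pi'$ satisfies (1), so the proof of Lemma 1 applies. The remaining proofs use only that lemma, the fixed point, and the bound $|\Delta_t|\le D$. ∎
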